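# EXTENSION OF MONOTONE POLYHEDRAL MULTIFUNCTIONS BY LINEAR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Give the link between points $(x,y)$ and $(x',y')$ of a monotone graph the length $\langle x-x',y-y'\rangle^{1/2}$. We show that a monotone polyhedral multifunction is contained in one obtained by eliminating variables from a monotone linear generalized equation exactly when every chain of links can be replaced by one with the same ends, no greater length, and a uniformly bounded number of links. Neither boundedness nor maximality is assumed. The condition yields a maximal monotone polyhedral extension, and an example with three rays shows that such an extension need not exist in general. For a closed proper convex function with polyhedral subdifferential, the same condition is necessary and sufficient for the function to be the optimal value of a parametric convex quadratic program.

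**SIGNIFICANCE AND EXPLANATION**

Monotone complementarity problems and convex quadratic programs produce piecewise linear relations between parameters and solutions. We determine which piecewise linear data can be reproduced exactly by such a problem when any finite number of auxiliary variables is allowed. For unbounded data, a form of cyclic monotonicity at infinity is needed, even when the data have no symmetry.

## 1. Introduction.

Our subject is the extent to which linear generalized equations account for all monotone polyhedral multifunctions. After describing the question and its answer, we prove three lemmas on piecewise isometric maps in Section 2. Section 3 contains the extension theorems, and Section 4 applies them to optimal value functions.

By a *polyhedron* we mean a nonempty polyhedral convex set. As in Robinson [12], a multifunction $F$ from $\mathbb R^n$ to itself is *polyhedral* if its graph $S$ is a finite union of polyhedra, its *components*. All graphs are assumed nonempty. For $p=(x,y)$ put $q(p):=\langle x,y\rangle$, and let $[p,p']$ be the symmetric bilinear form with $[p,p]=q(p)$. Then $F$ is *monotone* if $q(p-p')\ge0$ for all $p,p'\in S$.

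The principal examples in [12] come from linear generalized equations. Let $C\subset\mathbb R^m$ be a polyhedron with normal cone $\partial\psi_C$. Let $A$ be a positive semidefinite matrix, not necessarily symmetric, let $c\in\mathbb R^m$, and let $L$ be an $n\times m$ matrix. Define $H$ by
$$y\in H(x)\iff L\xi=x\ \text{ and }\ L^Ty\in A\xi-c+\partial\psi_C(\xi)\ \text{ for some }\xi. \tag{1}$$
We call such an $H$ *realizable*. It is polyhedral, and it is maximal monotone by a theorem of Li, Rockafellar and Sun [9, Thm. 4.1(b)]. We ask which monotone polyhedral multifunctions are contained in realizable ones. For maximal $F$, this asks whether $F$ is itself realizable.

A *chain* is a finite sequence of points of $S$. Consecutive points $p,p'$ form a *link* of length
$$\delta(p,p'):=q(p-p')^{1/2}.$$
The length of a chain is the sum of the lengths of its links. Links and chains of length zero are *null*. Since $\delta$ need not satisfy the triangle inequality, a detour may be shorter than a direct link. We say that $F$, or $S$, has *finite depth* if there is a $k$ such that every chain can be replaced by one with the same ends, no greater length, and at most $k$ links. We prove the following.

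* A monotone polyhedral multifunction is contained in a realizable one if and only if it has finite depth (Proposition 1).
* Every maximal monotone polyhedral multifunction satisfies a cyclic inequality at infinity (Proposition 2). As a result, a nonexpansive map that is affine on each of three rays in $\mathbb R^3$ can fail to have a nonexpansive extension with finitely many affine pieces.
* A subdifferential that is realizable at all is realizable with $A$ symmetric (Proposition 3).

Earlier representation theorems do not keep $x$ and $y$ paired as in (1). Eaves and Lemke [5] convert piecewise linear systems into complementarity problems that need not be monotone. Hempel, Goulart and Lygeros [6] obtain continuous piecewise affine functions as linear images of solutions of parametric linear programs.

By Minty's correspondence [10], monotone extension is equivalent to Kirszbraun's problem of extending nonexpansive maps. Brehm [3] found piecewise isometric extensions for finite data. Aschenbrenner and Fischer [1], building on Bauschke and Wang [2], found semialgebraic extensions for semialgebraic data. As we recall, [1] also asks about the semilinear case, which our three rays settle in the negative. Our main outside tool is the folding theorem of Zalgaller and Krat.

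## 2. Folding lemmas.

The norm $\|\cdot\|$ is Euclidean. Besides Hoffman's error bound [7], we use two published results.

**(Z)** (Zalgaller [15] and Krat; see [11, Cor. 1.4].) Suppose the simplices of a finite simplicial complex carry Euclidean metrics that agree on common faces. Then the complex has a continuous map into a Euclidean space that is affine and isometric on each simplex of some subdivision.

**(E)** (Eaves [4].) A quadratic form $Q$ attains its minimum on a polyhedron $X$ if every recession direction $v$ of $X$ satisfies $Q(v)\ge0$, and satisfies $\langle\nabla Q(\zeta),v\rangle\ge0$ for all $\zeta\in X$ whenever $Q(v)=0$.

**LEMMA 1:** *Let $Y$ be a disjoint union of finitely many polyhedral convex cones. Let $\Gamma$ be a finite set of injective linear maps, each from a polyhedral convex subcone of one of these cones into one of them. Suppose the union of their graphs is an equivalence relation under which all the origins are equivalent.*

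*(i) $Y$ has a subdivision into simplicial cones such that the domain of each $\gamma\in\Gamma$ is a union of cones, each carried by $\gamma$ onto a cone of the subdivision.*

*(ii) Suppose these cones are given inner products that agree on common faces and are preserved by $\Gamma$. Then some map $Y\to\mathbb R^N$ is constant on equivalence classes, and is linear and isometric on each cone of a further subdivision.*

PROOF: Add identities and inverses to $\Gamma$. Choose finitely many hyperplanes through the origins, including the coordinate hyperplanes, so that each cone of $Y$, each domain $D_\gamma$, and each set $\{y\mid\gamma'\gamma y=\gamma''y\}$ is a union of relatively open cells. Say that $y$ and $y'$ have the same *type* if, for every $\gamma$, either neither lies in $D_\gamma$, or $\gamma y$ and $\gamma y'$ lie in one cell. Call the type classes *strata*. A stratum is defined by linear equations and strict inequalities. Its closure is pointed and is obtained by adding strata of lower dimension.

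Let $y,y'\in D_\gamma$ have the same type. If $\gamma'\gamma y$ is defined, it equals $\gamma''y$ for some $\gamma''$, and then $\gamma'\gamma y'=\gamma''y'$ by the choice of cells. So $\gamma y$ and $\gamma y'$ have the same type. Thus $\gamma$ maps strata onto strata, and these restrictions are closed under composition and inversion. By averaging over the finite group of restrictions that map a stratum to itself, we can choose a point $b_\sigma$ in each stratum $\sigma$ so that $\gamma b_\sigma=b_{\gamma\sigma}$. Take the cones spanned by $b_{\sigma_1},\dots,b_{\sigma_r}$, where each nonzero stratum $\sigma_i$ lies in the boundary of the next. They form the subdivision in (i).

For (ii), subdivide barycentrically. A new generator is the sum $c_s$ of the generators of an old cone $s$, and a new cone corresponds to a flag $s_1\subset\dots\subset s_r$. Its generators are inequivalent, since $\Gamma$ preserves dimension. Suppose the flags $(s_i)$ and $(s_i')$ have equivalent generators. A map $\gamma$ with $\gamma c_{s_r}=c_{s'_r}$ carries $s_r$ onto $s'_r$. It also carries each $s_i$ onto $s_i'$, because a face of $s'_r$ is determined by the dimensions of the strata of its generators, and $\Gamma$ preserves these.

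Hence the quotient of $Y$ is a simplicial fan with well-defined inner products. Apply (Z) to the simplices spanned by its origin and generators. Translate the resulting map to fix the origin, and extend its germ there by homogeneity. ∎

A *folding* of $\mathbb R^N$ is a map $\Theta$ into a Euclidean space that is linear and isometric on each of finitely many polyhedral convex cones covering $\mathbb R^N$. It preserves norms and is nonexpansive, so its *gain*
$$g_\Theta(z,z'):=\langle\Theta z,\Theta z'\rangle-\langle z,z'\rangle$$
is nonnegative. Composing $\Theta$ with a further folding can only increase the gain.

**LEMMA 2:** *Let $0\le\theta<1$. Suppose we are given finitely many triples $(P,P',e)$, where $P,P'\subset\mathbb R^N$ are polyhedral convex cones and $e$ is a bilinear form with*
$$2e(z,z')\le\theta\|z-z'\|^2\quad\text{on }P\times P'. \tag{2}$$
*Then one folding $\Theta$ satisfies $g_\Theta\ge e$ on $P\times P'$ for all the triples.*

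PROOF: We first show how to combine foldings $\Theta_1,\dots,\Theta_r$. For $0<\varepsilon<1$, the folding $\Theta_j':=(\sqrt{1-\varepsilon}\,\Theta_j,\sqrt\varepsilon\,I)$ is injective and has gain $(1-\varepsilon)g_{\Theta_j}$. Let $Y$ be the disjoint union of the target spaces, and identify $\Theta_j'z$ with $\Theta_l'z$ for all $z,j,l$. Lemma 1 gives foldings $\Omega_j$ of these spaces such that $\Theta:=\Omega_j\Theta'_j$ is independent of $j$. Then
$$g_\Theta\ge(1-\varepsilon)\max_jg_{\Theta_j}.$$

For small $\varepsilon$, the form $e/(1-\varepsilon)$ still satisfies (2) with a constant below 1. It is therefore enough to find, for a single triple, finitely many foldings with $\max_j g_{\Theta_j}\ge e$. We use induction on $N$, the case $N=0$ being trivial. By homogeneity in each variable and compactness, it suffices to work near a pair of unit vectors $(z_0,z_0')\in P\times P'$.

Suppose $z_0\ne z_0'$. Then $e(z_0,z_0')<1-\langle z_0,z_0'\rangle$, so any folding whose image lies in a narrow enough circular cone works nearby. To obtain one, fold the coordinate planes $(1,2),\dots,(1,N)$ in turn, by a dihedral group, onto a thin sector along the positive first axis. If $N=1$, use $|z|$.

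If $z_0=z_0'$ and $e(z_0,z_0)<0$, the identity works nearby.

There remains the case $z_0=z_0'$, $e(z_0,z_0)=0$. Let $U,U'$ be the intersections of $z_0^\perp$ with the tangent cones to $P,P'$ at $z_0$. Put $\alpha(\xi):=-e(\xi,z_0)$ and $\alpha'(\xi'):=-e(z_0,\xi')$. Applying (2) to $z_0+s\xi$ and $z_0+s'\xi'$ for small $s,s'\ge0$ shows that $\alpha\ge0$ on $U$ and $\alpha'\ge0$ on $U'$. It also shows that (2) holds for $(\xi,\xi')$ wherever both vanish. By Hoffman's bound there is a $\kappa>0$ such that
$$2e(\xi,\xi')-\theta\|\xi-\xi'\|^2\le2\kappa\big(\alpha(\xi)+\alpha'(\xi')\big)$$
for unit vectors $\xi\in U$, $\xi'\in U'$. Using orthonormal coordinates in $z_0^\perp$, set
$$\tilde e(\xi,\xi'):=e(\xi,\xi')-\kappa\alpha(\xi)\|\xi'\|_1-\kappa\alpha'(\xi')\|\xi\|_1 .$$
This function satisfies (2) for unit vectors. By homogeneity,
$$\tilde e(\xi,\xi')\le\theta\big(\|\xi\|\|\xi'\|-\langle\xi,\xi'\rangle\big)\le\tfrac12\theta\|\xi-\xi'\|^2\quad\text{on }U\times U'.$$
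It is bilinear on pairs of orthants, so induction gives finitely many foldings of $z_0^\perp$ whose largest gain is at least $\tilde e$. Extend them by the identity on $\mathbb Rz_0$. Their gains at $(z_0+\xi,z_0+\xi')$ equal those at $(\xi,\xi')$. For small $\xi,\xi'$ we have $\tilde e(\xi,\xi')\ge e(z_0+\xi,z_0+\xi')$, which completes the induction. ∎

Let $S$ be a finite union of polyhedra, and let $\rho\ge0$ be a function on $S\times S$. A *flattening* of $\rho$ is a map $w:S\to\mathbb R^N$ such that
$$\|w(p)-w(p')\|^2\le\rho(p,p')\quad\text{for all }p,p'\in S,$$
and such that $S$ is a finite union of polyhedra on each of which $w$ is affine and equality holds.

For a polyhedron $P$, let $\hat P$ be the closure of $\{(tp,t)\mid p\in P,\ t>0\}$. We call $t$ the *level*. Level 1 is $P$, and level 0 is its recession cone. We write $p,p'$ also for points of such cones, and $t,t'$ for their levels. Affine functions on $P$ extend linearly to $\hat P$. Homogeneous inequalities pass from level 1 to every level by scaling and continuity.

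**LEMMA 3:** *Let $S=\bigcup P_i$, and let $w_0:S\to\mathbb R^N$ be affine and injective on each $P_i$. Suppose that*
$$\rho(p,p')=\|w_0(p)-w_0(p')\|^2+2E(p,p')\ge0, \tag{3}$$
*where $E$ is affine in each variable on each $P_i\times P_j$ and vanishes on each $P_i\times P_i$. Extend $E$ bilinearly to $\hat P_i\times\hat P_j$, and use (3) to define $\rho$ for points on a common level. Assume that whenever $p_0\in\hat P_i$ and $p_0'\in\hat P_j$ lie on a common level and $\rho(p_0,p_0')=0$:*

*(i) $w_0(p_0)=w_0(p_0')$;*

*(ii) if that level is 0, then $E(p_0,\cdot)\ge0$ on $\hat P_j$ and $E(\cdot,p_0')\ge0$ on $\hat P_i$.*

*Then $\rho$ has a flattening.*

PROOF: The inequalities in (ii) also hold on positive levels. Indeed, for $p'\in\hat P_j$ on the level of $p_0$, (i) shows that the derivative of $\rho(p_0,\cdot)$ at its minimizer $p_0'$ toward $p'$ is $2E(p_0,p')$. The other variable is treated likewise.

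Fix $i,j$. On $X:=\hat P_i\times\hat P_j$ put $\Lambda(p,p'):=(w_0(p)-w_0(p'),\,t-t')$, and for $\lambda\in\Lambda(X)$ let
$$v(\lambda):=\inf\{2E(\zeta)\mid\zeta\in X,\ \Lambda\zeta=\lambda\}.$$
A recession direction $(p_0,p_0')$ of this problem lies in $\ker\Lambda$, where $2E=\rho\ge0$. If $E$ vanishes there, the derivative of $E$ at $(p,p')$ in that direction is $E(p_0,p')+E(p,p_0')\ge0$. By (E), the infimum is attained.

Next, $v$ is lower semicontinuous, by an argument familiar in parametric programming (cf. [8]). A minimizer lies in the relative interior of a face $\Phi$ of $X$, and $\nabla E$ is orthogonal there to $\operatorname{span}\Phi\cap\ker\Lambda$. The points of $\Phi$ with this orthogonality property form a polyhedral convex cone, and $E$ is constant on each fiber of $\Lambda$ in that cone. Hoffman's bound therefore supplies minimizers of norm $O(\|\lambda\|)$, and lower semicontinuity follows.

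Write $\lambda=(\lambda_1,\lambda_2)$, and for $K\ge1$ consider
$$v(\lambda)+(1-1/K)\big(\|\lambda_1\|^2+K^2\lambda_2^2\big)$$
on the unit vectors of $\Lambda(X)$. These lower semicontinuous functions increase with $K$, and at each point they are eventually positive. This is clear if $\lambda_2\ne0$. If $\lambda_2=0$, then $v(\lambda)+\|\lambda_1\|^2$ is a value of $\rho$, and it is positive by (i). By compactness, one $K$ works at all points and for all $i,j$. With $z:=(w_0(p),Kt)$ we obtain
$$-2E(p,p')\le(1-1/K)\|z-z'\|^2 .$$

Since $p\mapsto z$ is injective on each $\hat P_i$, we may regard $-E$ as a bilinear form in $(z,z')$. Lemma 2 gives a folding with $g_\Theta\ge-E$. Put $w:=\Theta z$. On level 1,
$$\|w(p)-w(p')\|^2=\|z-z'\|^2-2g_\Theta(z,z')\le\rho(p,p').$$
Equality holds on the part of each $P_i$ that is mapped into one cone of linearity of $\Theta$. ∎

## 3. Extension results.

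Let $F$ be monotone and polyhedral with graph $S$. We first relate realizability to flattenings. The convex hull construction below is akin to those in [2] and [6].

**LEMMA 4:** *$F$ is contained in a realizable multifunction if and only if $\delta^2$ has a flattening on $S$. In that case $F$ has finite depth.*

PROOF: Suppose $F$ is contained in the multifunction (1). Choose $R$ with $R^TR=\frac12(A+A^T)$. For two solutions of (1), with normal vectors $\nu$ and $\nu'$,
$$q(p-p')=\|R\xi-R\xi'\|^2+\langle\xi-\xi',\nu-\nu'\rangle .$$
The last term is nonnegative, so $w:=R\xi$ depends only on $p$. The graph of $\partial\psi_C$ is a finite union of products of a face and its normal cone, and on each product the last term vanishes. The corresponding points $(p,w)$ form a polyhedron. Thus $w$ is a flattening.

Conversely, let $w$ be a flattening. The function $\ell:=q-\|w\|^2$ is affine on its pieces. Hence the closed convex hull $C$ of the points $\xi=(x,y,w(p),\ell(p))$, $p\in S$, is a polyhedron [13, Thm. 19.6]. The flattening inequality reads
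$$\ell+\ell'+2\langle w,w'\rangle-\langle x,y'\rangle-\langle y,x'\rangle\ge0,$$
with equality at $p'=p$. Therefore $\frac12(y,x,-2w,-1)\in\partial\psi_C(\xi)$. So $p$ satisfies (1) with
$$L\xi=\xi_1,\qquad A\xi=(\tfrac12\xi_2,-\tfrac12\xi_1,\xi_3,0),\qquad c=(0,0,0,-\tfrac12),$$
and $\langle\xi,A\xi\rangle=\|\xi_3\|^2\ge0$.

Finally, suppose two points of a chain lie in one piece of $w$. Deleting the points between them does not increase the length, by the triangle inequality in $\mathbb R^N$. Repeating this leaves at most two points in each piece. ∎

On the direction space of a component $P_i$, the form $q$ is positive semidefinite; let $V_i$ be its kernel. A *slice* is a set $P_i\cap(p+V_i)$ with $p\in P_i$. A polyhedron is *definite* if $q$ is positive definite on its direction space. By subdividing, we may assume that no component contains a line. Let $S_0$ be the union of the definite faces of the components.

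**LEMMA 5:** *If $S$ has finite depth, so does $S_0$. Let $\rho\ge0$ agree with $\delta^2$ on every convex subset of $S$, and let it be affine in each variable along slices. Then every flattening of $\rho$ on $S_0$ extends to one on $S$.*

PROOF: Every vertex of a slice lies in a definite face, and a nonnegative affine function on a slice attains its minimum at a vertex. So, for any $p,p'\in S$, their slices have vertices $v,v'\in S_0$ with $\rho(v,v')\le\rho(p,p')$.

Apply this with $\rho=\delta^2$ to each link of a chain in $S$ with $k$ links and ends in $S_0$. Joining points of one slice by null links gives a chain in $S_0$ with the same ends, no greater length, and at most $2k+1$ links.

A flattening $w$ on $S_0$ is constant on the intersection of $S_0$ with each slice. Extend it by that constant. The first paragraph gives the required inequality, and with $p=p'$ it shows that the extension is independent of the component. For the pieces take $(Q+V_i)\cap P_i$, where $Q$ is the intersection of a piece of $w$ with a definite face of $P_i$. ∎

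A *ray* of $S$ is a pair $(a,u)$ with $a+ru\in S$ for all $r\ge0$. The directions $u$ form the monotone set $S^\infty$, which is the union of the recession cones of the components.

We shall use the following observation. Suppose $q(p-p'+su-s'u')$ is nonnegative for $(s,s')$ near zero and vanishes when $s=s'$. Then it is a multiple of $(s-s')^2$, so
$$q(u)=[u,u']=q(u'),\qquad[p-p',u]=[p-p',u']=0. \tag{4}$$
In particular, the first equations hold for every null link $u,u'$ in $S^\infty$.

We call $S$ *cyclically monotone at infinity* if
$$\sum_{j=1}^m[a_j-a_{j+1},u_j]\ge0 \tag{5}$$
for all rays $(a_j,u_j)$, indexed modulo $m$, such that $q(u_j-u_{j+1})=0$ for every $j$.

**PROPOSITION 1:** *For a monotone polyhedral multifunction $F$ with graph $S$, the following are equivalent:*

*(a) $F$ is contained in a realizable multifunction.*

*(b) $F$ has finite depth.*

*If the components of $S$ are definite, these are also equivalent to:*

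*(c) $S$ is cyclically monotone at infinity, and there is a $k$ such that, both in $S$ and in $S^\infty$, the ends of every null chain are joined by a null chain with at most $k$ links.*

PROOF: By Lemmas 4 and 5, we may assume that the components $P_i$ are definite. We must show that (b) implies (c), and that (c) yields a flattening of $\delta^2$. Write $|u|:=q(u)^{1/2}$ on $S^\infty$. On this set $|u|$ is comparable to $\|u\|$.

*Step 1: (b) implies (c).* The assertion about null chains in $S$ is immediate. Given a null chain $(u_j)$ in $S^\infty$, choose $a_j$ in a component receding in the direction $u_j$. The points $u_j+ta_j$ form a chain on level $t$ whose length tends to zero with $t$. Replace it by one with $k$ links and no greater length. Along a sequence $t\downarrow0$ the components involved are fixed. The points remain bounded, one after another, because the components are definite. A limit is the required null chain.

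To prove (5) we use Busemann functions. Let $d(p,p')$ be the infimum of the lengths of chains from $p$ to $p'$, and fix $o\in S$. For a ray with $|u|=1$, set
$$\beta(a,u):=\lim_{r\to\infty}\big(d(o,a+ru)-r\big).$$
The expression is nonincreasing in $r$; we show that it is bounded below.

Write points of $S$ as $p=b+v$ and $p'=b'+v'$, with $b,b'$ in fixed bounded parts of components and $v,v'$ in their recession cones. If $v\ne0$, the function $s\mapsto q(b+sv/|v|-p')$ is nonnegative for $s\ge0$. It has the form $s^2-2ss_0+\text{const}$, where $s_0=[p'-b,v]/|v|$. Its square root is therefore at least $s-\max(s_0,0)$. Monotonicity of $S^\infty$ gives $[v,v']\le|v||v'|$, so $s_0\le|v'|+\kappa$ for a constant $\kappa\ge0$. Taking $s=|v|$, we obtain
$$|v|-|v'|\le\delta(p,p')+\kappa,$$
which is also true if $v=0$. Summing over chains with at most $k$ links gives $d(o,a+ru)\ge r-O(1)$. Thus $\beta$ is finite.

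Now let $(a,u)$ and $(a',u')$ be rays with $|u|=1$ and $q(u-u')=0$. By (4), as $r\to\infty$,
$$\delta(a+ru,\,a'+r'u')-r\to[a-a',u]-r'.$$
Use the triangle inequality for $d$, and then let $r'\to\infty$. This gives
$$\beta(a,u)-\beta(a',u')\le[a-a',u]. \tag{6}$$
After scaling the directions, summing (6) around a cycle gives (5). Cycles of zero directions are trivial.

*Step 2: gluing along null links.* Assume (c). A finite function $\beta$ satisfying (6) exists by Rockafellar's construction of a potential [13, §24]. To see this, join two rays with $|u|=|u'|=1$ when $q(u-u')=0$, with cost $[a-a',u]$. Fix one ray in each connected class, and let $\beta$ be the infimal cost of a path to it. By (5), this is finite.

Let $Y$ be the disjoint union of the cones $\hat P_i$; the forms $q$ and $[\cdot,\cdot]$ ignore the level coordinate. On the cone $\{(p,p')\in\hat P_i\times\hat P_j\mid t=t'\}$, the form $q(p-p')$ is nonnegative. For each face, the points of that face where the gradient of this form is orthogonal to its span make up a polyhedral convex cone $Z$. The zero set of the form is the union of these cones $Z$.

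Since $q(p-\cdot)$ is strictly convex on each level of $\hat P_j$, it has at most one zero there, and the same holds with the variables exchanged. So each $Z$ is the graph of an injective linear map, which we call *elementary*. Elementary maps preserve levels. By (4), applied at a relative interior point of $Z$, they also preserve $q$ on level 0 of the spans of their domains.

Let $\Gamma$ consist of the compositions of at most $k$ elementary maps, where $k\ge1$. By (c), the union of their graphs is an equivalence relation. Subdivide $Y$ by Lemma 1(i). Normalize each generator either to a point $a$ on level 1, or to a direction $u$ on level 0 with $|u|=1$.

For $u$ in the recession cone of $P_i$, (6) shows that $[a,u]-\beta(a,u)$ is independent of $a\in P_i$. Define $\ell$ on $Y$ to be linear on each cone, with the following values at generators:
$$\ell(a):=q(a)-K,\qquad\ell(u):=2\big([a,u]-\beta(a,u)\big).$$
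For $p,p'\in Y$ put
$$B(p,p'):=[p,p']-\tfrac12\big(t'\ell(p)+t\ell(p')\big).$$
On the span of a cone, $B$ agrees with $[\cdot,\cdot]$ on level 0, and increasing $K$ adds a positive multiple of $tt'$. For large $K$, therefore, $B$ is an inner product on every cone. Its values on generators of one cone are
$$B(a,b)=K-\tfrac12q(a-b),\qquad B(u,v)=[u,v],\qquad B(a,u)=\beta(a,u).$$
Elementary maps preserve the first two. They also preserve the third: if $a,u$ are mapped to $a',u'$, then (4) at $(a+u,a'+u')$ gives $[a-a',u]=[a-a',u']=0$, and (6) applies in both directions.

Lemma 1(ii) now gives a map $w_0:Y\to\mathbb R^N$ that is constant on null links. It is linear and isometric for $B$ on each cone of a finer subdivision.

*Step 3: applying Lemma 3.* Use as polyhedra the level 1 parts of the finer cones. Equation (3) holds with $\rho=\delta^2$ and
$$E(p,p'):=\langle w_0(p),w_0(p')\rangle-B(p,p').$$
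This $E$ vanishes when both arguments lie in one finer cone. Hypothesis (i) holds by construction.

For (ii), let $u\in\hat P_i$ and $u'\in\hat P_j$ form a null link on level 0. We claim that
$$\tfrac12\big(\ell(u)-\ell(u')\big)\ge[a',u-u']\qquad(a'\in P_j). \tag{7}$$
For generators, this is (6). In general $u'=\gamma u$ with $\gamma$ elementary. The smallest cone of the subdivision in Lemma 1(i) that contains $u$ lies in the domain of $\gamma$, and both sides of (7) are linear in $u$ there. This proves the claim.

If $a'$ and $u'$ lie in one finer cone, then $E(u',a')=0$. Since $w_0(u)=w_0(u')$,
$$E(u,a')=B(u',a')-B(u,a')\ge0$$
by (7). Homogeneity, continuity and the symmetry of $E$ give (ii). Lemma 3 supplies the flattening. ∎

Finite depth thus guarantees a maximal monotone polyhedral extension. Part of (5) is necessary for any such extension, realizable or not. The reason is the theorem of Saks and Yu [14] that a finitely valued monotone map on a convex set is cyclically monotone. We include the short argument for the case we need.

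Note first that if $M$ is a maximal monotone polyhedral graph, then $M^\infty$ is also maximal monotone. Indeed, by Minty's theorem the closed image of the cones over $M$ under $(x,y,t)\mapsto(x+y,t)$ contains $\mathbb R^n\times(0,\infty)$. It therefore contains $\mathbb R^n\times\{0\}$.

**PROPOSITION 2:** *Let $M$ be a maximal monotone polyhedral graph. Then (5) holds for all rays $(a_j,u_j)$ of $M$ such that $q(u_i-u_j)=0$ for every $i$ and $j$.*

PROOF: Let $\Delta$ be the convex hull of the $u_j$. The form $q$ vanishes on its direction space. So for $\bar u\in M^\infty$ the function $q(\cdot-\bar u)$ is affine on $\Delta$, and it is nonnegative at each $u_j$. By maximality, $\Delta\subset M^\infty$.

Subdivide $\Delta$ into polytopes $\Delta_l$ of full dimension, each lying in the recession cone of a component of $M$. Choose a point $b_l$ in that component. For any two rays $(a,u),(a',u')$ with directions in $\Delta$, letting $r\to\infty$ in $q(a-a'+r(u-u'))\ge0$ gives
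$$[a-a',u-u']\ge0. \tag{8}$$
Hence $[b_l-b_h,\cdot]$ vanishes along any common facet of $\Delta_l$ and $\Delta_h$. Since $\Delta$ is convex, there is a continuous function $\phi$ on $\Delta$ that is affine on each $\Delta_l$ with differential $[b_l,\cdot]$. Integrating (8) along the segment from $u_j$ to $u_{j-1}$, we find
$$\phi(u_{j-1})-\phi(u_j)\ge[a_j,u_{j-1}-u_j].$$
Summing over $j$ gives (5). ∎

**COROLLARY:** *Suppose that $q(p-p')>0$ for distinct $p,p'\in S$, and that the relation $q(u-u')=0$ is transitive on $S^\infty$. Then $F$ has a maximal monotone polyhedral extension if and only if $S$ is cyclically monotone at infinity. In that case it has a realizable one.*

PROOF: The components are definite, and the ends of any null chain in $S$ or $S^\infty$ form a null link. Apply Propositions 1 and 2. ∎

For example, if $q(p-p')\ge\varepsilon\|p-p'\|^2$ on $S$ for some $\varepsilon>0$, the directions in (5) all coincide and the sum vanishes. Such an $F$ always has a realizable extension.

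Strict positivity alone is not enough. For $n=3$, let $S$ consist of the following points, with $s\ge2$:
$$p_1(s)=\big((s,0,0),(s,0,0)\big),\quad p_2(s)=\big((s,s,0),(s,1,-2)\big),\quad p_3(s)=\big((s,0,s),(s,3,1)\big).$$
On each ray $q(p_j(s)-p_j(s'))=(s-s')^2$, while
$$q(p_2(s)-p_1(s'))=q(p_3(s)-p_1(s'))=(s-s')^2+s,$$
$$q(p_2(s)-p_3(s'))=(s-s'-1)^2+s'-1 .$$
So $q(p-p')>0$ for distinct points of $S$. The three directions have the same $y$-coordinate, so they are pairwise null. The terms of (5) for the cycle $1,2,3$ are $0$, $-1$ and $\frac12$. By Proposition 2, *this monotone polyhedral multifunction has no maximal monotone polyhedral extension.*

Minty's substitution $z=x+y$, $T(z)=x-y$ turns this into a statement about nonexpansive maps. The map
$$(2s,0,0)\mapsto(0,0,0),\qquad(2s,s+1,-2)\mapsto(0,s-1,2),\qquad(2s,3,s+1)\mapsto(0,-3,s-1)$$
is defined on three disjoint rays and strictly decreases all distances. It has no nonexpansive extension to $\mathbb R^3$ with finitely many affine pieces.

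## 4. Applications to parametric programming.

Consider the optimal value of a convex quadratic program as a function of its right-hand side:
$$f(x)=\min\{\tfrac12\langle\xi,A\xi\rangle-\langle c,\xi\rangle\mid\xi\in C,\ L\xi=x\}. \tag{9}$$
Here $A$ is symmetric and positive semidefinite, $C$ is a polyhedron, and the value is $+\infty$ when the problem is infeasible. The realization constructed in Lemma 4 has a nonzero skew part. We show that for subdifferentials a skew part can always be avoided.

**PROPOSITION 3:** *For a closed proper convex function $f$ on $\mathbb R^n$, the following are equivalent:*

*(a) $f$ has the form (9).*

*(b) $\partial f$ is realizable.*

*(c) $\partial f$ is polyhedral and has finite depth.*

PROOF: The optimality conditions for (9) show that (a) implies (b), with $A$ symmetric. Since $\partial f$ is maximal monotone, (b) and (c) are equivalent by Proposition 1.

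Assume (b). Let $M$ be the graph of $\partial f$, and let $w_0$ be a flattening of $\delta^2$ on $M$. Take its pieces, subdivided so as to contain no lines, as the components. The projections of $M$ are closed, so they equal the convex sets $\operatorname{dom}f$ and $\operatorname{dom}f^*$. We shall flatten twice the Bregman distance,
$$\rho(p,p'):=2\big(f(x')+f^*(y)-\langle y,x'\rangle\big)\ge0 .$$

Integration along segments shows that, on every convex subset of $M$, we have $\rho=\delta^2$ and the functions $f-\frac12q$ and $f^*-\frac12q$ are affine. Thus $\rho$ satisfies the hypotheses of Lemma 5. Moreover,
$$\ell:=f(x)-\tfrac12\|w_0\|^2\qquad\text{and}\qquad\ell^*:=f^*(y)-\tfrac12\|w_0\|^2$$
are affine on components.

Points of $M$ with the same $x$, or with the same $y$, form a null link. So $\ell$ depends only on $x$, and $\ell^*$ only on $y$. Being continuous and piecewise affine on convex sets, these functions are Lipschitzian. Their extensions to level 0 therefore also depend only on $x$ and on $y$, respectively.

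Equation (3) holds with
$$E(p,p'):=t\,\ell(p')+t'\ell^*(p)+\langle w_0(p),w_0(p')\rangle-\langle y,x'\rangle .$$
On level 1, $E(p,p')+E(p',p)=\delta(p,p')^2-\|w_0(p)-w_0(p')\|^2$. Consequently, for points on arbitrary levels,
$$E(p,p')+E(p',p)\ge0. \tag{10}$$

We verify the hypotheses of Lemma 3. Let $p_0\in\hat P_i$ and $p_0'\in\hat P_j$ lie on one level, with $\rho(p_0,p_0')=0$. For every $\bar p$ on that level,
$$2\langle x_0'-\bar x,\,y_0-\bar y\rangle=\rho(p_0,\bar p)+\rho(\bar p,p_0')-\rho(p_0,p_0')\ge0 .$$
Each level is maximal monotone, so it contains $p'':=(x_0',y_0)$. This point forms null links with $p_0$ and with $p_0'$. Hence $w_0(p_0)=w_0(p'')=w_0(p_0')$, which is (i).

It also follows that $E(p_0,\cdot)=E(p'',\cdot)$ and $E(\cdot,p_0')=E(\cdot,p'')$. For $p'\in\hat P_j$ and $p\in\hat P_i$, (10) now gives
$$E(p_0,p')\ge-E(p',p'')=-E(p',p_0')=0,$$
$$E(p,p_0')\ge-E(p'',p)=-E(p_0,p)=0 .$$
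This is (ii). Apply Lemma 3 to the definite faces of the components, on which $w_0$ is injective, and then apply Lemma 5. We obtain a flattening $w$ of $\rho$ on $M$.

Let $C$ be the closed convex hull of the points
$$\xi(p):=\big(x,\ w(p),\ f(x)-\tfrac12\|w(p)\|^2\big),\qquad p\in M.$$
It is a polyhedron, since $\xi(\cdot)$ is affine on the pieces of $w$. The flattening inequality says that $\xi(p)$ minimizes $\xi_3+\langle w(p),\xi_2\rangle-\langle y,\xi_1\rangle$ over $C$. Hence $\xi(p)$ solves
$$\text{minimize }\ \tfrac12\|\xi_2\|^2+\xi_3\quad\text{subject to }\ \xi\in C,\ \xi_1=x,$$
with value $f(x)$. The problem is infeasible for $x\notin\operatorname{dom}f$, because that set is closed and convex. This proves (a). ∎

Even for subdifferentials, finite depth cannot be tested on the null chains of the graph alone. Put $\chi(s,t):=(t+s)_+(t-s)_+$. Let $h(t):=t^2$ for $|t|\le1$, and $h(t):=2|t|-1$ otherwise. Define
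$$f(s,t):=s^2+h(t)+\chi(s,t-1)+\chi(s-4,-t-1).$$
The Hessian is $2I$ in the strip $|t|<1$. It is $\operatorname{diag}(0,2)$ in the two cones where a $\chi$ term is positive, and $\operatorname{diag}(2,0)$ elsewhere. The derivative along a line jumps only upward at the boundaries, so $f$ is convex.

A null link projects to a segment on which $f$ is affine, and each such segment lifts to a null link. These segments lie on level curves of $\max(|s|,t-1)$ in $t\ge1$, or of $\max(|s-4|,-t-1)$ in $t\le-1$. Each curve has at most three edges, so null chains can be shortened to a bounded number of links.

Suppose nevertheless that $\delta^2$ had a flattening $w$; it would be a function of $(s,t)$. Following the level curves gives $w(s,1)=w(-s,1)$ and $w(-s,-1)=w(s+8,-1)$. Crossing the strip vertically changes $w$ by at most $2\sqrt2$. Hence
$$\|w(s+8,1)-w(s,1)\|\le4\sqrt2 .$$
But for large $s$ the two points lie over one piece of $w$, so this distance equals $8\sqrt2$. Thus $f$ is not of the form (9).

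In particular, a maximal monotone polyhedral multifunction can have infinite depth, so finite depth is not necessary for a polyhedral extension. Outside the setting of the Corollary, we have not found an exact criterion for such an extension to exist.
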